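\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.5in]{geometry}
\newcommand{\err}{\mathit{error}}
\newcommand{\EX}{\mathit{EX}}
\begin{document}
\title{PAC Learning Under Covariate Shift\\ Without Estimating Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Covariate Shift Without Estimating Probabilities}
\institute{}
\maketitle

\begin{abstract}
We revisit two guarantees of Pagnoni, Gramatovici, and Liu for Domain
Adaptation when the target distribution is at most $w$ times the source
distribution. Their headline theorem says that efficient PAC learning survives
such a shift at a cost polynomial in $w$. It has a known two-line proof, which
we recall and do not improve. Their second theorem, which takes up the
technical part of their paper, makes the cost quadratic in $w$ for discrete
distributions of bounded variance. Our contribution is a two-paragraph proof of
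this second theorem. It replaces probability estimation and rejection sampling
by a table lookup, and its only tools are Chebyshev's inequality and the union
bound. It also gives more: the cost is linear in $w$, and only the target
distribution needs bounded variance.
\end{abstract}

\section{Introduction}

\subsection{Problem Setting}
A learner is often trained on one population and judged on another. A bank, for
instance, may hold labeled records for its present customers and only unlabeled
records for a region it plans to enter. When one rule labels both populations,
this form of Domain Adaptation (DA) is called covariate shift. The training
distribution is the source, and the test distribution is the target.

Pagnoni, Gramatovici, and Liu \cite{PGL} study this problem in the Probably
Approximately Correct (PAC) model \cite{Valiant}, assuming that no event is more
than $w$ times as likely under the target as under the source. Their Theorem~1
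turns an efficient PAC learner into a DA learner whose cost is polynomial in
$w$, with a degree that depends on the learner. Their Theorem~2 lowers the
degree to two for discrete distributions of bounded variance. To prove it, they
estimate the probability of each point under both distributions, handle heavy
and light points separately, and run rejection sampling with the estimated
ratios. They then bound the acceptance rate and the $L1$ error of the sampler,
and convert the latter into prediction error through the discrepancy.

We show that all of these steps can be dropped. Unlabeled target points already
arrive with the right frequencies. They lack only their labels, and in the
discrete setting almost all of these can be looked up in a source sample. Both
theorems then come from applying the assumption on $w$ to suitable sets: the
set where the hypothesis errs for Theorem~1, and the sets that the source sample
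might miss for Theorem~2. The first application is already known, so our claim
of a simpler proof concerns Theorem~2 only.

Section 2 fixes the model. Section 3 recalls the proof of Theorem~1, section 4
gives the new proof of Theorem~2, and section 5 concludes.

\subsection{Related Work}
The bound of target error by $w$ times source error is a standard change of
measure. It was observed before \cite{PGL}, for example by Ben-David and Urner
\cite{BU14}, and Kalavasis et al.\ \cite{KZZ} take it as their starting point.

Matching target points to source examples is also an established idea.
Ben-David and Urner \cite{BU14} label a target sample by nearest neighbors in
the source sample and pass it to an agnostic learner. Portier et al.\ \cite{PTY}
analyze this kind of labeling for estimation problems. On finite domains,
Ben-David and Urner \cite{BU12} minimize empirical risk over the source examples
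that also occur in a large target sample. The closest method to ours is that of
Loog \cite{Loog}, who weights each source example by the number of target points
that have it as nearest neighbor. Our algorithm can be read as a sampling
version of his rule, for the metric in which all distinct points are equally far
apart.

In the analysis, the use of Chebyshev's inequality comes from \cite{PGL}, and
the union bound over subsets is the Occam's razor argument of Blumer et al.\
\cite{BEHW}. What we add is the observation that these pieces suffice for
Theorem~2, with an arbitrary PAC learner that need not tolerate any label noise.
Boosting \cite{Schapire} offers another way to lower the degree, by improving the
learner's dependence on the accuracy, but it is a heavier tool and we do not use
it.

\section{Preliminaries}

\subsection{Definitions}
Let $\mathcal{C}$ be a class of functions from an input space $\mathcal{X}$ to a
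set of labels, and let $c\in\mathcal{C}$ be the unknown concept. For a
distribution $\mathcal{D}$ on $\mathcal{X}$, each call to the oracle
$\EX(c,\mathcal{D})$ returns $\langle x,c(x)\rangle$ for a fresh
$x\sim\mathcal{D}$. We write
$\err_{\mathcal{D}}(h)=P_{\mathcal{D}}(\{x:h(x)\neq c(x)\})$. Throughout,
$\epsilon,\delta\in(0,1)$.

\begin{definition}[PAC learner]
An algorithm $\mathcal{A}$ is a PAC learner for $\mathcal{C}$ if, for all
$c\in\mathcal{C}$, all $\mathcal{D}$ and all $\epsilon,\delta$, running
$\mathcal{A}(\epsilon,\delta)$ on $\EX(c,\mathcal{D})$ yields, with probability
at least $1-\delta$, some $h\in\mathcal{C}$ with
$\err_{\mathcal{D}}(h)\leq\epsilon$. It is efficient if its running time is
polynomial in $1/\epsilon$, $1/\delta$, the input dimension and the size of $c$.
\end{definition}

\begin{definition}[DA learner]
A DA learner for source $\mathcal{D}_S$ and target $\mathcal{D}_T$ may call
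$\EX_S=\EX(c,\mathcal{D}_S)$ and an oracle $\EX_T$ that returns unlabeled draws
from $\mathcal{D}_T$. With probability at least $1-\delta$ over all draws and
its own coins, it must output some $h\in\mathcal{C}$ with
$\err_{\mathcal{D}_T}(h)\leq\epsilon$.
\end{definition}

\noindent Drawing, copying or comparing examples counts as one step.

\subsection{Assumptions}
The weight ratio $W(\mathcal{D}_S,\mathcal{D}_T)$ is the infimum of
$P_{\mathcal{D}_S}(E)/P_{\mathcal{D}_T}(E)$ over events of positive target
probability. We use the assumption $W(\mathcal{D}_S,\mathcal{D}_T)=1/w$ of
\cite{PGL} in the form
\begin{equation}\label{eq:ratio}
P_{\mathcal{D}_T}(E)\leq w\,P_{\mathcal{D}_S}(E)\qquad\text{for every event }E.
\end{equation}
We also make explicit two conventions of \cite{PGL}. First, sample sizes may
depend on $w$ and on the bound $s$ on the standard deviation. Second, the points
of a discrete universe are integers. This is how \cite{PGL} counts the points
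near the mean when reducing to a finite support, and we use it for the same
purpose only.

\section{What Does the General Theorem Require?}
It requires one use of \eqref{eq:ratio}. The argument below is the known one
\cite{BU14,PGL}, written without the densities and integrals of \cite{PGL}.

\begin{theorem}
If $\mathcal{C}$ has an efficient PAC learner $\mathcal{A}$, then under
\eqref{eq:ratio} it has a DA learner whose running time is polynomial in $w$,
$1/\epsilon$, $1/\delta$, the input dimension and the size of $c$.
\end{theorem}

\begin{proof}
Run $\mathcal{A}(\epsilon/w,\delta)$ on $\EX_S$ to get $h$. Taking
$E=\{x:h(x)\neq c(x)\}$ in \eqref{eq:ratio} gives
$\err_{\mathcal{D}_T}(h)\leq w\,\err_{\mathcal{D}_S}(h)\leq\epsilon$ with
probability at least $1-\delta$. \qed
\end{proof}

\section{Table Lookup for Discrete Distributions}
If the cost of $\mathcal{A}$ grows like $\epsilon^{-d}$, the proof above pays a
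factor $w^d$. To avoid this, we run $\mathcal{A}$ at an accuracy that does not
involve $w$.

\begin{theorem}
Let $\mathcal{A}$ be a PAC learner for $\mathcal{C}$ over
$\mathcal{X}\subseteq\mathbb{Z}$, and suppose that
$\mathcal{A}(\epsilon/2,\delta/2)$ uses at most $m$ examples and $t$ steps.
Assume that \eqref{eq:ratio} holds and that $\mathcal{D}_T$ has standard
deviation at most $s$, where $s>0$. Put
$$k=\frac{2s}{\sqrt{\epsilon}},\qquad
N=\left\lceil\frac{4w}{\epsilon}\Big(2k+1+\ln\frac{2}{\delta}\Big)\right\rceil .$$
Then there is a DA learner that makes $N$ calls to $\EX_S$, makes at most $m$
calls to $\EX_T$, and takes $O(tN)$ steps.
\end{theorem}

\noindent For an efficient $\mathcal{A}$, this is linear in $w$ and polynomial
in the other parameters. It therefore contains Theorem~2 of \cite{PGL}, which
asserts that a learner of cost quadratic in $w$ exists when both standard
deviations are below $s$.

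\subsubsection{Description of the Algorithm}
The algorithm stores a source sample and lets the target oracle choose which
stored example $\mathcal{A}$ sees next.
\begin{enumerate}
\item Store $N$ examples
$\langle x_1,c(x_1)\rangle,\dots,\langle x_N,c(x_N)\rangle$ from $\EX_S$ in a
table.
\item Run $\mathcal{A}(\epsilon/2,\delta/2)$ and output its hypothesis $h$.
Whenever $\mathcal{A}$ asks for an example, draw $x$ from $\EX_T$. Answer
$\langle x,c(x)\rangle$ if $x$ is in the table, and $\langle x_1,c(x_1)\rangle$
otherwise.
\end{enumerate}

\subsubsection{Correctness of the Algorithm}
Let $U=\mathcal{X}\setminus\{x_1,\dots,x_N\}$ be the set of unseen points. We
show that $U$ has small target probability, and that this probability is all we
lose.

\begin{proof}
Let $I$ be the set of points of $\mathcal{X}$ within distance $k$ of the mean of
$\mathcal{D}_T$. Then $|I|\leq 2k+1$, and Chebyshev's inequality gives
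$P_{\mathcal{D}_T}(\mathcal{X}\setminus I)\leq s^2/k^2=\epsilon/4$. By
\eqref{eq:ratio}, a fixed set $E\subseteq I$ with
$P_{\mathcal{D}_T}(E)>\epsilon/4$ is missed by the table with probability
$(1-P_{\mathcal{D}_S}(E))^N\leq e^{-N\epsilon/(4w)}$. The probability that some
such set is missed is thus at most
$$2^{2k+1}e^{-N\epsilon/(4w)}\leq\delta/2 .$$
The table does miss $U\cap I$. So with probability at least $1-\delta/2$ we have
$P_{\mathcal{D}_T}(U\cap I)\leq\epsilon/4$, and hence
$P_{\mathcal{D}_T}(U)\leq\epsilon/2$.

Now fix any table, and let $\mathcal{D}'$ be the distribution obtained from
$\mathcal{D}_T$ by moving the mass of $U$ to $x_1$. The answers in step 2 are
independent, correctly labeled draws from $\mathcal{D}'$. Since $\mathcal{A}$
learns under every distribution, $\err_{\mathcal{D}'}(h)\leq\epsilon/2$ with
probability at least $1-\delta/2$. Every point outside $U$ has at least as much
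mass under $\mathcal{D}'$ as under $\mathcal{D}_T$. Therefore, with overall
probability at least $1-\delta$,
$$\err_{\mathcal{D}_T}(h)\leq P_{\mathcal{D}_T}(U)+\err_{\mathcal{D}'}(h)
\leq\epsilon ,$$
as required. \qed
\end{proof}

\subsubsection{Algorithm Complexity}
It remains to count the work in the two steps.

\noindent\textbf{Step 1:} there are $N$ calls to $\EX_S$. The mean of
$\mathcal{D}_T$ and the set $I$ appear only in the analysis and are never
computed.

\noindent\textbf{Step 2:} $\mathcal{A}$ takes at most $t$ steps and makes at
most $\min(m,t)$ requests. Each request costs one call to $\EX_T$ and one scan of
the table. The total is $O(tN)$ steps, which completes the proof of Theorem~2.

\medskip
\noindent Altogether the number of examples drawn is at most
$$m+O\!\left(\frac{ws}{\epsilon^{3/2}}+\frac{w}{\epsilon}\log\frac{2}{\delta}\right).$$
For comparison, the bound stated in \cite{PGL} has order
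$w^2m+w^2s/\epsilon^{7/2}$, up to logarithmic factors.

\section{Conclusion}
For the general theorem of \cite{PGL}, we have no simpler argument than the
known one in section 3. For the discrete theorem, section 4 shows that there is
no need to know how likely any point is. It is enough that most target points
have been seen once with their label. This removes the estimation lemma, the two
discrepancy propositions and both appendices of \cite{PGL} from the proof, and it
lowers the dependence on $w$ from quadratic to linear.

Our learner differs from the rejection sampler of \cite{PGL}, so we obtain no
new bound for that particular sampler. One could ask whether it too achieves a
linear dependence on $w$.

\end{document}
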